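\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rsf}{\mathcal{R}_{\mathrm{sf}}}
\newcommand{\Rce}{\mathcal{R}_{\mathrm{ce}}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\eps}{\epsilon}

\title{Risk Estimation and Control in Markov Cost Processes:\\ Bounds Free of the Risk Measure and the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many transitions are needed to estimate, and to optimize, a risk measure of the normalized discounted cost in a model with $S$ states and $A$ actions. Existing bounds grow with the horizon $H$ and diverge as the risk measure moves into the tail. We show that neither dependence is needed when the nonzero transition probabilities are at least $p$. One sample of size $\mathrm{poly}(S,A,1/p,1/\eps)$ suffices to estimate and to optimize, within $\eps$, every law-invariant convex risk measure, for all cost functions and all discount factors at once. We also show that control is strictly harder than estimation. For this class, at a given horizon and for small $\eps$, the minimax sample complexities are $\widetilde\Theta(S\min\{S,H\}/(p\eps^2))$ for estimation and $\widetilde\Theta(SAH^2/(p\eps^2))$ for control. Uniformly over horizons, the optimal dependence on $\eps$ is $\eps^{-2}$ for estimation, but $\eps^{-4}$ for the control of shortfall risk. The main tool is a structural theorem: every policy can be modified so that its entire cost tail is stable under relative errors in the transition probabilities, at any horizon.
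\end{abstract}

\section{Introduction}
Discounted reinforcement learning (RL) usually judges a policy by the mean of its cumulative cost. When rare large losses matter, the mean is replaced by a risk measure. The best known ones are Value-at-Risk and Conditional Value-at-Risk \cite{RU} at a level $\alpha\in(0,1)$:
\[
\VaR_\alpha(X)=\inf\{x:\bP(X>x)\le 1-\alpha\},\qquad
\CVaR_\alpha(X)=\min_m\Big\{m+\frac{\E(X-m)^+}{1-\alpha}\Big\}.
\]
Spectral risk measures \cite{Acerbi}, optimized certainty equivalents \cite{BT} and utility-based shortfall risk \cite{FS} are common alternatives. Like CVaR, they are law-invariant and convex.

Thoppe, Prashanth and Bhat \cite{TPB} studied the minimax estimation of such quantities in a Markov cost process (MCP), using the reset model of \cite{MMR}. Their estimator cuts the sample path into independent truncated trajectories and treats the resulting costs as i.i.d.\ data. Normalize the discounted cost to lie in $[0,1]$, and let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Their bounds then read $\widetilde O(H/((1-\alpha)\eps^2))$ transitions for CVaR, and $\widetilde O(HL^2/\eps^2)$ for a risk measure that is $L$-Lipschitz in the Wasserstein distance. Both deteriorate for long horizons and far tails.

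That estimator does not use the Markov property. A very unlikely trajectory is often a string of transitions none of which is unlikely, and these can be learned one at a time. In this paper we determine how much this is worth, for estimation and for control. We work with finite models whose nonzero transition probabilities are at least $p$. We make no mixing, ergodicity or density assumption.

\begin{table}[t]
\centering
\caption{Number of transitions needed for accuracy $\eps$, up to constants and logarithms. The classes $\Rce\subset\Rsf\subset\cR$ are given in Definition~\ref{def:risk}, and $\cR$ contains every law-invariant convex risk measure. Each upper bound holds for the whole class at once. Each lower bound holds for one member, under the conditions of Section~\ref{sec:lb}. For VaR, $\theta$ is the relative error allowed in $1-\alpha$.}
\label{tab}
\medskip
\begin{tabular}{lllll}
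\toprule
Task & Risk & Regime & Lower bound & Upper bound\\
\midrule
Estimation & $\cR$ & $\eps\le\min\{S,H\}/H^2$ & $S\min\{S,H\}/(p\eps^2)$ & $S\min\{S,H\}/(p\eps^2)$\\
Estimation & $\cR$ & worst $\gamma$ & $S^2/(p\eps^2)$ & $S^3/(p\eps^2)$\\
Estimation & VaR & worst $\gamma$ & $1/(p\eps^2\theta^2)$ & $S^5/(p\eps^2\theta^2)$\\
\midrule
Control & $\cR$ & $\eps\le1/(20H)$ & $SAH^2/(p\eps^2)$ & $SAH^2/(p\eps^2)$\\
Control & $\Rce$ & worst $\gamma$ & $S^2A/(p\eps^2)$ & $S^5A/(p\eps^2)$\\
Control & $\Rsf$ & worst $\gamma$ & $SA/(p\eps^4)$ & $S^5A/(p\eps^4)$\\
Control & $\cR$ & worst $\gamma$ & $SA/(p\eps^4)$ & $S^5A/(p\eps^{10})$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects our bounds. The contributions are as follows.
\begin{enumerate}
\item \textbf{One sample for all risk measures and horizons}: A sample whose size depends on neither the risk measure nor $\gamma$ gives $\eps$-accurate estimates and $\eps$-optimal policies for every law-invariant convex risk measure (Theorems~\ref{thm:est} and~\ref{thm:control}).

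\item \textbf{Sharp rates and a separation}: For small $\eps$, our bounds for this class match in $S,A,H,p$ and $\eps$, up to logarithms. Uniformly in $\gamma$, estimation costs $\eps^{-2}$, and so does the control of CVaR and spectral risk, up to logarithms. The control of shortfall risk costs $\eps^{-4}$.

\item \textbf{Robust policies}: For every policy there is another one whose tail probabilities, in all nearby models and at all thresholds, are dominated by those of the first, up to a small shift and a factor close to one (Theorem~\ref{thm:robust}). The basic step is a policy that erases selected excursions from its own memory and pays for them out of a small reserve.

\item \textbf{VaR}: All quantiles can be estimated at once with a small relative error in the tail level. The dependence on the two accuracy parameters is optimal.
\end{enumerate}

We now compare with the closest work. The upper bounds of \cite{TPB} allow infinite state spaces and need no $p$, so they apply to models that ours do not cover. For control, Ch\'avez and Li \cite{CL} treat risk measures that are minima of expectations, with bounds that grow with the horizon and with a Lipschitz constant of the risk measure. Without a condition on the model, a dependence on $1/(1-\alpha)$ is necessary for CVaR \cite{WKS}, an exponential dependence is necessary for entropic risk \cite{Fei}, and a dependence on $H$ is necessary even for the mean \cite{AMK}.

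The parameter $p$ was used by Deng, Khan and Zou \cite{DKZ} for the worst-path criterion, where only the support has to be learned. Cheng and Weare \cite{CW} showed, in terms of asymptotic variance, that model-based estimates of rare-event expectations can be exponentially better than Monte Carlo. Stability under relative perturbations, uniformly in the time scale, is known for stationary distributions \cite{OC} and for expected discounted values \cite{Solan}. These last three results concern expectations, and their bounds grow with the number of states. Reducing a risk measure to an expectation adds the accumulated cost to the state, which makes the state space infinite, so they do not apply here.

Section~\ref{sec:pb} formulates the problem. Sections~\ref{sec:lb} and~\ref{sec:ub} state the lower and upper bounds, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} lists what remains open.

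\section{Problem Formulation and Preliminaries}
\label{sec:pb}
\textbf{Notations}: The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute positive constants. Throughout, $\eps,\theta\in(0,1/2]$ and $\delta\in(0,1/8]$. For bounded random variables, $X\preceq Y$ means that $\E(X-z)^+\le\E(Y-z)^+$ for all real $z$. Equivalently, $\E\phi(X)\le\E\phi(Y)$ for all convex nondecreasing $\phi$. This order is preserved under mixtures.

\textbf{Setup}: The model has a set $\cS$ of $S$ states, $A$ actions, an unknown kernel $P(s'|s,a)$, a known cost $f(s,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. An MCP is the case $A=1$. The normalized discounted cost is
\[
D=(1-\gamma)\sum_{t\ge0}\gamma^tf(s_t,a_t)\in[0,1].
\]
For the unnormalized cost, replace $\eps$ by $\eps/H$ in all bounds. A policy maps each history $(s_0,a_0,\dots,s_t)$ to a distribution on actions. We use the standard facts that every policy is a mixture of deterministic ones, and that a mixture of policies has the trajectory law of a policy. We write $\eta(P,\pi,s)$ for the risk of $D$ under kernel $P$ and policy $\pi$, starting from $s$.

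\medskip\noindent
\textbf{(A1)} Every nonzero entry of $P$ is at least $p$. The support of $P$ is unknown.

\begin{definition}[Risk measures]\label{def:risk}
The class $\cR$ consists of all real functionals $\eta$ of the law of a bounded random variable such that $\eta(X+m)=\eta(X)+m$ for constants $m$, and $\eta(X)\le\eta(Y)$ whenever $X\preceq Y$. The subclasses $\Rsf$ (shortfall type) and $\Rce$ (certainty equivalent type) consist, respectively, of the finite functionals
\begin{align*}
\eta(X)&=\inf\{m:\E\phi(X-m)\le0\text{ for some }\phi\in\Phi\},\\
\eta(X)&=\inf\{m+\E\phi(X-m):m\in\mathbb R,\ \phi\in\Phi\},
\end{align*}
where $\Phi$ is any family of convex nondecreasing functions from $\mathbb R$ to $\mathbb R$.
\end{definition}

Every law-invariant convex risk measure on an atomless space belongs to $\cR$; see \cite[Section~4.5]{FS} and \cite{JST}. The class $\Rsf$ contains utility-based shortfall risk, expectiles and the essential supremum. Using the functions $z+\phi(\cdot-z)$ shows that $\Rce\subset\Rsf$. The class $\Rce$ contains the optimized certainty equivalents, such as CVaR and entropic risk. It also contains each spectral risk measure $\int\CVaR_\alpha\,\mu(d\alpha)$ with bounded spectrum: take $\phi(x)=\int[z_\alpha+(x-z_\alpha)^+/(1-\alpha)]\,\mu(d\alpha)$, with $\alpha\mapsto z_\alpha$ bounded and measurable.

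\begin{definition}[Algorithm]
An algorithm knows $f,\gamma,\eta$ and $p$. At each step it resets the process to a state of its choice, picks an action, and observes one transition. It stops almost surely and then returns an output. It is \emph{$(\eps,\delta)$-correct} if, for each $P$ satisfying (A1), the following holds with probability at least $1-\delta$.
\begin{itemize}
\item Estimation ($A=1$): it returns the risk from every initial state to within $\eps$.
\item Control ($A\ge2$): it returns $\hat\pi$ with $\eta(P,\hat\pi,s)\le\inf_\pi\eta(P,\pi,s)+\eps$ for every $s$.
\end{itemize}
\end{definition}

\begin{definition}[Close kernels]
Kernels $P$ and $P'$ are \emph{$\kappa$-close} if $e^{-\kappa}P\le P'\le e^{\kappa}P$ entrywise.
\end{definition}

Let $\hat P$ be the empirical kernel built from $n$ transitions out of each state-action pair. By the multiplicative Chernoff bound and a union bound, under (A1) and for $\kappa\le1$,
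\begin{equation}\label{eq:chernoff}
n\ge\frac{C\log(SA/\delta)}{p\kappa^2}\quad\Longrightarrow\quad\bP(\hat P\text{ is $\kappa$-close to }P)\ge1-\delta.
\end{equation}

\textbf{Research Goals}: Find the least expected number of transitions that an $(\eps,\delta)$-correct algorithm needs, in the worst case over $P$ and over a class of risk measures. We do this both for a given $\gamma$ and uniformly in $\gamma$.

\section{Lower Bounds}
\label{sec:lb}
In this section $p\le1/100$ and $\eps\le1/100$. We write $N$ for the expected number of transitions used, maximized over the kernels satisfying (A1).

\subsection{CVaR and VaR}
\begin{theorem}[CVaR]\label{thm:lbcvar}
Let $S\ge5$, $A\ge1$ and $H\ge2$. There are a level $\alpha$ and a cost function such that every $(\eps,\delta)$-correct algorithm for $\CVaR_\alpha$ has
\[
N\ge c\,\frac{SA\min\{S,H\}}{p\eps^2}\log\frac1\delta.
\]
\end{theorem}
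\begin{proof}See Section~\ref{pf:lbcvar}.\end{proof}

The law of $D$ can have gaps, so VaR can be discontinuous in $P$. We therefore allow a relative error in the tail level, and call $\hat v$ \emph{$(\eps,\theta)$-accurate at level $\alpha$} if
\begin{equation}\label{eq:varacc}
\VaR_{1-e^{\theta}(1-\alpha)}(D)-\eps\le\hat v\le\VaR_{1-e^{-\theta}(1-\alpha)}(D)+\eps.
\end{equation}
Here VaR at a nonpositive level is $-\infty$.

\begin{theorem}[VaR]\label{thm:lbvar}
For two-state MCPs, there are $\alpha$, $\gamma$, $f$ and an initial state such that achieving \eqref{eq:varacc} with probability $1-\delta$ requires $N\ge c\log(1/\delta)/(p\eps^2\theta^2)$.
\end{theorem}
\begin{proof}See Section~\ref{pf:lbvar}.\end{proof}

\subsection{Shortfall Risk}
\begin{theorem}[Shortfall risk]\label{thm:lbsf}
Let $A\ge2$, $H\ge20$, $\eps\le1/(20H)$ and $S\ge2j+4$, where $j=\lceil\log(2H)/\log(1/p)\rceil$. There are a utility-based shortfall risk and a cost function such that every $(\eps,\delta)$-correct algorithm has
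\[
N\ge c\,\frac{SAH^2}{p\eps^2}\log\frac1\delta.
\]
For $\eps\le1/400$ and $H=1/(20\eps)$, this is of order $SA\log(1/\delta)/(p\eps^4)$.
\end{theorem}
\begin{proof}See Section~\ref{pf:lbsf}.\end{proof}

\begin{remark}
The condition on $S$ holds if $S\ge7+\log H$. If $p\le1/(2H)$, six states suffice.
\end{remark}

\section{Upper Bounds}
\label{sec:ub}
\subsection{Upper Bound: Estimation}
\begin{theorem}[All risk measures in an MCP]\label{thm:est}
Assume (A1) and $A=1$. Let $D$ and $\hat D$ be the costs under $P$ and $\hat P$. Under either condition below, with probability at least $1-\delta$, from every initial state,
\begin{equation}\label{eq:twosided}
\hat D\preceq D+\eps\quad\text{and}\quad D\preceq\hat D+\eps.
\end{equation}
In particular, $|\eta(\hat D)-\eta(D)|\le\eps$ for all $\eta\in\cR$.
\begin{enumerate}
\item[(a)] $n\ge CS^2\log(S/\delta)/(p\eps^2)$. In this case one event works for all $f$ and all $\gamma$.
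\item[(b)] $n\ge\dfrac{C\iota}{p}\Big(\dfrac{\min\{S,H\}}{\eps^2}+\dfrac{H^2\iota^2}{\eps}\Big)$, where $\iota=\log\dfrac{S}{\eps\delta}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:est}.\end{proof}

\begin{remark}
The total number of transitions is $Sn$. For fixed $S$, part (a) matches Theorem~\ref{thm:lbcvar} up to a constant. For $\eps\le\min\{S,H\}/H^2$, part (b) matches it in every parameter, up to logarithms. Applying \eqref{eq:twosided} to $x$ and $(x^+)^2$ also gives the variance to within $5\eps$.
\end{remark}

\begin{remark}
The theorem applies in the model of \cite{TPB}, where resets go to a fixed distribution. Under any reset policy, the successive transitions out of the different states can be realized as independent i.i.d.\ sequences, and we use the first $n$ terms of each. If every state is hit within $T$ steps of a reset with probability at least $r$, periodic resets supply these terms in $O(Tn/r)$ steps, with probability at least $1-\delta$.
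\end{remark}

\subsection{Robust Policies}
A history-dependent policy can count transitions, so at long horizons it can react to arbitrarily small changes in $P$. Its risk is therefore not stable uniformly in $\gamma$. Our main structural result says that the policy can always be replaced by a stable one. It does not use (A1).

\begin{theorem}[Robust policies]\label{thm:robust}
Let $\cB$ be a set of pairwise $\kappa$-close kernels. Fix $f$, $\gamma$, an initial state, a kernel $P\in\cB$ and a policy $\pi$. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and left-continuous.
\begin{enumerate}
\item[(a)] If $\kappa\le c\eps\theta/S^2$ and $\phi\ge0$, there is a policy $\pi'$ such that
\[
\sup_{Q\in\cB}\E_Q^{\pi'}\phi(D-\eps)\le e^\theta\,\E_P^\pi\phi(D).
\]
\item[(b)] If $\kappa\le c\eps/(S^2\log\frac1\eps)$ and $\inf_{m\ge0}[m+\phi(-m)]>-\infty$, there are $\pi'$ and $m'\ge0$ such that
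\[
m'+\sup_{Q\in\cB}\E_Q^{\pi'}\phi(D-m')\le\eps+\inf_{m\ge0,\ \pi'',\ Q\in\cB}\big[m+\E_Q^{\pi''}\phi(D-m)\big].
\]
\item[(c)] If $\kappa\le c\eps^2\theta^3/(S^2\log^2\frac1{\eps\theta})$, there is a single policy $\pi'$ such that
\[
\bP_Q^{\pi'}(D>x+\eps)\le e^\theta\,\bP_P^\pi(D>x)\qquad\text{for all }x\in\mathbb R\text{ and all }Q\in\cB.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:robust}.\end{proof}

\subsection{Upper Bound: Control}
We use the pessimistic rule of robust control \cite{Iyengar}. Let $\cB$ be the set of kernels that are $\kappa$-close to $\hat P$. Return a policy $\hat\pi$ that minimizes $\sup_{Q\in\cB}\eta(Q,\pi,s)$ to within $\eps/2$ for every $s$. Such a policy exists because policies observe the initial state.

\begin{theorem}[Control]\label{thm:control}
Assume (A1), and choose one of the following.
\begin{enumerate}
\item[(a)] The class $\cR$, with $\Gamma=H^2/\eps^2$.
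\item[(b)] The class $\cR$, with $\Gamma=S^4\log^4(1/\eps)/\eps^{10}$.
\item[(c)] The class $\Rsf$, with $\Gamma=S^4/\eps^4$.
\item[(d)] The class $\Rce$, with $\Gamma=S^4\log^2(1/\eps)/\eps^2$.
\end{enumerate}
Let $\kappa=c/\sqrt\Gamma$ and $n\ge C\Gamma\log(SA/\delta)/p$. On one event of probability at least $1-\delta$, the rule returns an $\eps$-optimal policy for every $\eta$ in the class and every $f$. In cases (b)--(d), the same event works for every $\gamma$.
\end{theorem}
\begin{proof}See Section~\ref{pf:control}.\end{proof}

\begin{remark}
The total number of transitions is $SAn$. Case (a) matches Theorem~\ref{thm:lbsf} up to a factor $\log(SA)$. For the unnormalized cost, the rate is $\widetilde\Theta(SAH^4/(p\eps^2))$, whereas the rate for the mean over unrestricted kernels is $\widetilde\Theta(SAH^3/\eps^2)$ \cite{AMK}. Uniformly in $\gamma$, Theorems~\ref{thm:lbsf} and~\ref{thm:lbcvar} show that the exponents of $\eps$ in cases (c) and (d) are optimal.
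\end{remark}

\subsection{Upper Bound: VaR}
\begin{theorem}[VaR]\label{thm:var}
Assume (A1), $A=1$ and $n\ge CS^4\log(S/\delta)/(p\eps^2\theta^2)$. With probability at least $1-\delta$, the estimate $\VaR_\alpha(\hat D)$ is $(\eps,\theta)$-accurate for all $\alpha$, $f$, $\gamma$ and initial states at once.
\end{theorem}
\begin{proof}See Section~\ref{pf:var}.\end{proof}

\begin{remark}
The VaR bound in \cite{TPB} assumes that the truncated cost has a density. This fails for every finite chain with deterministic costs.
\end{remark}

\section{Proofs}
\label{sec:proofs}
All three lower bounds use the following standard change of measure.

\begin{lemma}\label{lem:test}
Let $P_0$ and $P_1$ differ only on a set $I$ of state-action pairs. Suppose each pair in $I$ has two successors, one of which has probability $q_0=2p$ under $P_0$ and $q_1=q_0e^{-\xi}$ under $P_1$, where $0<\xi\le\log2$. Suppose no output is correct for both kernels. If an algorithm is correct with probability $1-\delta$ under each, then its expected number of samples from $I$ under $P_0$ is at least $c\log(1/\delta)/(p\xi^2)$.
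\end{lemma}
\begin{proof}
By \cite[Lemma~1]{KCG}, this expected number times the Bernoulli divergence $\mathrm{kl}(q_0,q_1)$ is at least $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. Moreover, $\mathrm{kl}(q_0,q_1)\le(q_0-q_1)^2/(q_1(1-q_1))\le5p\xi^2$.
\end{proof}

Below, $\langle y\rangle$ denotes an absorbing state with cost $y$. Unused states are absorbing. All the kernels we construct satisfy (A1).

\subsection{Proof of Theorem~\ref{thm:lbcvar}}
\label{pf:lbcvar}
Let $k=\min\{S-4,\lfloor H\rfloor\}$, so that $\gamma^k\ge1/4$. Put $1-\alpha=q_0^k$ and $y=\gamma^k-3\eps/\gamma$. The kernel $P_0$ has the states $\langle0\rangle,\langle1\rangle,\langle y\rangle$ and $\lfloor(S-3)/(k+1)\rfloor\ge S/(10k)$ blocks.

A block consists of a head and a path of $k$ states, all with cost zero. At the head, the first action leads to the start of the path, and any other action leads to $\langle y\rangle$. On the path, every action advances with probability $q_0$ and otherwise leads to $\langle0\rangle$. The last advance leads to $\langle1\rangle$. From the start of the path, the CVaR is $\gamma^k$.

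Fix a block and an action. Obtain $P_1$ by replacing $q_0$ with $q_1$ for this action along the whole path, where $\gamma^ke^{-k\xi}=\gamma^k-6\eps/\gamma$. Since $1-e^{-k\xi}\le48\eps\le1/2$, we have $\xi\le\log2$ and $\xi\le C\eps/k$. The optimal CVaR from the start of the path is now $\gamma^k-6\eps/\gamma$. If $A=1$, no estimate is correct for both kernels.

If $A\ge2$, let $\rho$ be the probability that a policy started at the head enters the path. CVaR is a minimum of expectations, so it is concave under mixtures. Hence the policy is suboptimal by at least $3\eps\rho$ under $P_0$, and by at least $3\eps(1-\rho)$ under $P_1$. No policy is $\eps$-optimal for both.

Different choices of block and action modify disjoint sets of pairs. Summing the bound of Lemma~\ref{lem:test} over them gives $N\ge c(S/k)Ak^2\log(1/\delta)/(p\eps^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lbvar}}
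\label{pf:lbvar}
Let $L=\lfloor1/(9\eps)\rfloor$, $\gamma=1-1/L$, $\xi=3\theta/L$ and $1-\alpha=e^\theta q_1^L$. Under $P_i$, the initial state has cost $1$, is repeated with probability $q_i$, and otherwise leads to $\langle0\rangle$. Then
\[
\bP_{P_i}(D>1-\gamma^L)=\bP_{P_i}(D\ge1-\gamma^{L+1})=q_i^L.
\]
Under $P_1$, an accurate estimate is at most $1-\gamma^L+\eps$. Under $P_0$, it is at least $1-\gamma^{L+1}-\eps$, because $q_0^L=e^{2\theta}(1-\alpha)$. These ranges are disjoint, since $\gamma^L-\gamma^{L+1}\ge1/(4L)>2\eps$. Lemma~\ref{lem:test} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lbsf}}
\label{pf:lbsf}
We build a model in which the optimal policy repeats one action exactly $\lfloor H\rfloor$ times. An error in one transition probability is then magnified by the horizon. Put
\[
L=\lfloor H\rfloor,\qquad r=p^j,\qquad z=1-\gamma^L,\qquad G=\gamma^{L+j},\qquad\eps'=\eps/\gamma.
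\]
The hypotheses give $r\le1/(2H)$, $j\le H/10$, $\gamma^j\ge0.9$, $\gamma^L\ge1/3$ and $3\eps'\le\gamma^L/(2H)$. Define $\xi$ by $e^{-L\xi}=1-5\eps'/G$. Then $\xi\le\log2$ and $\xi\le C\eps/H$. Let
\[
\zeta=q_1^LrG=q_0^Lr(G-5\eps'),\qquad y=z+2\eps'+\zeta\le1,\qquad\eta(X)=\inf\{m:\E(X-m)^+\le\gamma\zeta\}.
\]

\textbf{Construction}: There are the states $\langle0\rangle,\langle1\rangle,\langle y\rangle$, a corridor of $j-1$ states, and at least $S/8$ blocks. Each block consists of a head and a trial state. The head has cost zero. Its first action leads to the trial state, and its other actions lead to $\langle y\rangle$. The trial state has two kinds of action.
\begin{itemize}
\item Each of $A-1$ \emph{tries} has cost $1$, stays put with probability $q_0$, and otherwise leads to $\langle0\rangle$.
\item The \emph{gamble} is the first of $j$ steps of cost zero through the corridor. Each step advances with probability $p$ and otherwise leads to $\langle0\rangle$. The last advance leads to $\langle1\rangle$. All actions are equivalent inside the corridor.
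\end{itemize}
This defines $P_0$. To get $P_1$, replace $q_0$ with $q_1$ for one try in one block. We now look at that block.

\textbf{Value of the trial state}: Let $U_i(m)$ be the minimum of $\E(D-m)^+$ from the trial state under $P_i$. We claim that
\begin{equation}\label{eq:U}
U_i(m)=q_i^Lr(z+G-m)\qquad\text{for }z\le m\le z+3\eps'.
\end{equation}
A deterministic policy makes up to $k\le\infty$ tries and then gambles.
\begin{itemize}
\item If $k=L$, then $D\le z$ unless $\langle1\rangle$ is reached, in which case $D=z+G$. The least possible probability of this is $q_i^Lr$, which gives the value in \eqref{eq:U}.
\item If $k>L$, then $D\ge z+\gamma^L/H$ with probability at least $q_i^L$. Hence $\E(D-m)^+\ge q_i^L\gamma^L/(2H)\ge q_i^LrG$.
\item If $k<L$, then $D=1-\gamma^k+\gamma^{k+j}\ge0.9$ with probability at least $q_i^{L-1}r$. Since $m\le0.7$, we get $\E(D-m)^+\ge0.2\,q_i^{L-1}r\ge q_i^LrG$.
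\end{itemize}
This proves \eqref{eq:U}.

\textbf{No policy suits both kernels}: From the head, $D=\gamma D'$, where $D'$ is the cost from the next state. Thus $\eta(D)\le\gamma m$ if and only if $\E(D'-m)^+\le\zeta$. Let $\rho$ be the probability that a policy enters the trial state.

Under $P_1$, the optimal risk is at most $\gamma z$, because $U_1(z)=\zeta$. An $\eps$-optimal policy therefore satisfies
\[
\zeta\ge\rho\,U_1(z+\eps')+(1-\rho)(\zeta+\eps'),\qquad\text{that is,}\qquad1-\rho\le\rho\,q_1^Lr.
\]
Under $P_0$, moving to $\langle y\rangle$ has risk $\gamma(z+2\eps')$. An $\eps$-optimal policy therefore satisfies
\[
\zeta\ge\rho\,U_0(z+3\eps')+(1-\rho)(\zeta-\eps'),\qquad\text{that is,}\qquad1-\rho\ge2\rho\,q_0^Lr.
\]
Together these force $\rho=0$, which violates the first. Summing the bound of Lemma~\ref{lem:test} over all blocks and tries proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:est}}
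\label{pf:est}
\begin{lemma}\label{lem:shift}
Let $X\ge0$ be bounded, $0\le Y\le1$ and $\lambda\ge0$. If $\E(X-z)^+\le(1+\lambda)\E(Y-z)^+$ for all $z\ge0$, then $X\preceq Y+\lambda$.
\end{lemma}
\begin{proof}
For $z\ge0$, we have $(1+\lambda)(Y-z)^+\le(Y+\lambda-z)^+$. The case $z<0$ follows from the case $z=0$ by adding $|z|$ to both sides.
\end{proof}

\begin{lemma}[One row]\label{lem:row}
Let $P,P'$ be $\kappa$-close kernels of an MCP that differ only in the row of a state $s$. Their costs satisfy $D'\preceq D+2\kappa$ from every initial state.
\end{lemma}
\begin{proof}
The chains agree until they hit $s$, so we may start at $s$. Let $T\le\infty$ be the first return time, $B=\gamma^T$, and $Y=(1-\gamma)\sum_{t<T}\gamma^tf(s_t)\le1-B$. The excursion uses the row of $s$ once. Hence its law under $P'$ has a density $L\in[e^{-\kappa},e^\kappa]$ with respect to its law under $P$.

Let $Z$ be an independent copy of $D$, and put $X=Y+BZ$. Under $P$, the variables $X$ and $Z$ have the same law. Let $\tau=1-e^{-\kappa}/L\in[0,2\kappa]$. Since $X-Z\le1-B$,
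\[
X-2\kappa(1-B)\le(1-\tau)X+\tau Z.
\]
For convex nondecreasing $\phi$, the independence of $Z$ and $L$ now gives
\[
\E_{P'}\phi\big(X-2\kappa(1-B)\big)\le\E_P\big[e^{-\kappa}\phi(X)+(L-e^{-\kappa})\phi(Z)\big]=\E\phi(Z).
\]
In other words, $Y+B(Z+2\kappa)\preceq Z+2\kappa$ when $(Y,B)$ is drawn under $P'$. The map that sends the law of $Z$ to that of $Y+BZ$ preserves $\preceq$. Its iterates converge to the law of $D'$, because $B\le\gamma$. Iterating proves the lemma.
\end{proof}

\textbf{Part (a)}: Apply \eqref{eq:chernoff} with $\kappa=\eps/(2S)$, and change the rows one at a time using Lemma~\ref{lem:row}.

\textbf{Part (b)}: It suffices to obtain error $8\eps$ for $\eps\le1/4$. Fix an initial state and $z\in[0,1]$, and let $F=\bP(D\ge z)$. Call a function $g$ on the support of $P$ \emph{centered} if $\sum_{s'}P(s'|s)g(s,s')=0$ for all $s$. For such $g$, define
\[
\Lambda(g)=\sum_{t\ge0}\E\big[(D-z)^+g(s_t,s_{t+1})\big].
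\]
Let $x_t$ be the normalized cost accumulated before time $t$. Then $0\le(D-z)^+-(x_t-z)^+\le\gamma^t\mathbf 1\{D\ge z\}$. As $g$ is centered, term $t$ of the series is at most $\gamma^t\|g\|_\infty F$ in absolute value. Hence $|\Lambda(g)|\le H\|g\|_\infty F$.

\emph{Linearization.} Suppose $\|g\|_\infty\le\beta\le1/(2T)$. Let $\tilde\E$ refer to the process that uses the kernel $P(1+g)$ for $T$ steps and $P$ afterwards. Its density is $\prod_{t<T}(1+g(s_t,s_{t+1}))$. This is at least $1/2$, and it differs from $1+\sum_{t<T}g(s_t,s_{t+1})$ by at most $(\beta T)^2$. Therefore
\begin{equation}\label{eq:lin}
\big|\tilde\E(D-z)^+-\E(D-z)^+-\Lambda(g)\big|\le\big((\beta T)^2+\beta H\gamma^T\big)F.
\end{equation}
The cost of this process can be coupled to within $\gamma^T$ with the cost under $P(1+g)$.

\emph{Influence of a row.} Let $a_s$ be the maximum of $\Lambda(g)$ over centered $g$ supported on row $s$ with $\|g\|_\infty\le1$. Then $\sum_sa_s\le HF$. For such $g$, apply \eqref{eq:lin} to $\beta g$ with $T=\lceil\beta^{-1/3}\rceil$, and let $\beta\downarrow0$. This shows that $\Lambda(g)$ is the right derivative at zero of $\beta\mapsto\E_{P(1+\beta g)}(D-z)^+$. By Lemma~\ref{lem:row}, this derivative is at most $2F$. Thus $a_s\le2F$, and
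\[
\sum_sa_s^2\le4\min\{S,H\}F^2.
\]

\emph{Concentration.} Let $g_{s,y}$ be supported on row $s$, with $g_{s,y}(s,s')=\mathbf 1\{s'=y\}/P(y|s)-1$. For $y\sim P(\cdot|s)$, the variable $\Lambda(g_{s,y})$ has mean zero and absolute value at most $a_s/p$. If $\sigma_y$ is its sign, its mean absolute value is $\Lambda(\sum_yP(y|s)\sigma_yg_{s,y})\le2a_s$. Its variance is therefore at most $2a_s^2/p$.

Now take $g=\hat P/P-1$. Then $n\Lambda(g)$ is a sum of independent variables of this kind, with $n$ for each row. Bernstein's inequality gives
\[
\bP(|\Lambda(g)|>\eps F)\le2\exp(-cnp\eps^2/\min\{S,H\}).
\]
Take a union bound over initial states and over $z\in\eps\mathbb Z\cap[0,1]$. Let $T=\lceil H\log(1/\eps)\rceil$ and $\beta=\sqrt\eps/T$. By \eqref{eq:chernoff}, the second term in the condition on $n$ ensures $\|g\|_\infty\le\beta$. All these events hold together with probability at least $1-\delta$.

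On this event, \eqref{eq:lin} gives $|\tilde\E(D-z)^+-\E(D-z)^+|\le3\eps F$ on the grid. Since $F\le2\tilde\bP(D\ge z)$, it follows that
\[
\tilde\E(D-z)^+\le\E(D+3\eps-z)^+,\qquad\E(D-z)^+\le\tilde\E(D+6\eps-z)^+.
\]
Rounding a general $z\in[0,1]$ down to the grid costs a further $\eps$, and the coupling with $\hat D$ costs $\gamma^T\le\eps$. The case $z<0$ follows from $z=0$, and the case $z>1$ is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}
\label{pf:robust}
We hand the states over to an adversary one at a time. For $R\subseteq\cS$, the \emph{$R$-game} starts at the given initial state $s_0$. At a state $s$, the controller picks an action $a$. A row $Q(\cdot|s,a)$ with $Q\in\cB$ is then picked, by the adversary if $s\in R$ and by the controller otherwise. The next state is drawn from this row. Strategies are deterministic functions of the history, and $Q$ may change at every step.

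For a controller strategy $\pi$, let $V_R(\pi,m)$ be the supremum of $\E\phi(D-m)$ over the adversary's strategies. The two extreme games relate to our problem as follows.
\begin{itemize}
\item For every policy $\pi$, kernel $Q\in\cB$ and shift $m$, some strategy $\pi_0$ has $V_\emptyset(\pi_0,m)\le\E_Q^\pi\phi(D-m)$. This holds because $\pi$ is a mixture of deterministic policies.
\item A strategy $\pi$ in the $\cS$-game is a policy, and $V_\cS(\pi,m)\ge\sup_{Q\in\cB}\E_Q^\pi\phi(D-m)$.
\end{itemize}

For a history $h$ with $t$ transitions, let $b(h)=\gamma^t$, and let $x(h)$ be the normalized cost accumulated so far. Given $\pi$ and $R$, call a function on histories \emph{excessive} if, from every history, one step of $\pi$ does not increase its expectation, whatever the adversary picks.

Let $u(h)$ be the supremum over the adversary's strategies of $\E\phi(D-m)$ when play continues from $h$ under $\pi$. Here $D$ includes $x(h)$. Then $u(s_0)=V_R(\pi,m)$ and $u(h)\ge\phi(x(h)-m)$. Also $u$ is excessive, because the adversary may choose her continuation separately after each successor.

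\begin{lemma}[Erasure]\label{lem:erase}
Let $s\notin R$, $\lambda=e^{2\kappa}-1>0$ and $2\lambda\le\omega\le1$. Let $v\ge0$ be excessive, and suppose that, whenever $h'$ extends $h$,
\begin{align}
u(h')-u(h)&\le v(h'),\label{eq:v1}\\
u(h')-u(h)&\le\big(b(h)-b(h')+\omega\big)\,v(h')\quad\text{if both $h$ and $h'$ end at $s$}.\label{eq:v2}
\end{align}
Then some strategy $\pi'$ satisfies $V_{R\cup\{s\}}(\pi',m+2\omega)\le V_R(\pi,m)+12\lambda\,v(s_0)$.
\end{lemma}

The construction resembles rejection sampling of excursions. However, it never needs to know which row the adversary picked.

\begin{proof}
\textbf{The strategy}: Define the potential
\[
W(h,y)=u(h)+\frac{12\lambda\omega}{y}\,v(h),\qquad y>0.
\]
The strategy $\pi'$ keeps a \emph{virtual history} $\tilde h$, initially $(s_0)$, and a \emph{reserve} $y$, initially $\omega$. It plays as $\pi$ does at $\tilde h$, and appends each action and observed state to $\tilde h$.

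Consider a visit to $s$ other than the first. Let $h$ be the virtual history with which the play last left $s$, and let $h'$ be the current one. Call $w=b(h)-b(h')$ the \emph{weight} of this excursion. There are two options:
\begin{itemize}
\item \emph{keep} the excursion, and continue from $(h',\,y+\omega w)$;
\item if $w<y$, \emph{erase} it, and continue from $(h,\,y-w)$.
\end{itemize}
The strategy takes an available option with the smallest $W$.

The kept excursions and the current one are disjoint parts of the virtual history, so their weights sum to at most $1$. Hence $0<y\le y+\omega w\le2\omega$, and the erased weights sum to less than $2\omega$. Virtual time never exceeds real time, so the real discounted cost of a step is at most its virtual one. In particular, an erased excursion has real cost at most its weight. The real cost $x_k$ accumulated before time $k$ therefore satisfies
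\begin{equation}\label{eq:real}
x_k\le x(\tilde h)+2\omega.
\end{equation}

\textbf{The decision}: We claim that, for every $\tau\in[0,1)$ with $\tau\le(1-\tau)\lambda$, the potential $W^*$ after the decision satisfies
\begin{equation}\label{eq:decision}
W^*\le(1-\tau)W(h',y)+\tau W(h,y).
\end{equation}
Let $r=\min\{1,w/y\}$. Bound $W^*$ by the average that gives weight $\tau(1-r)$ to erasing and weight $1-\tau+\tau r$ to keeping. The first weight is zero when erasing is unavailable. Subtract the right side of \eqref{eq:decision} from this average. The terms in $v(h)$ cancel if $r<1$, and they are nonpositive if $r=1$. What remains is
\[
\tau r\big(u(h')-u(h)\big)+\frac{12\lambda\omega}{y+\omega w}\Big(\tau r-(1-\tau)\frac{\omega w}{y}\Big)v(h').
\]
We have $r(w+\omega)\le w+\omega w/y\le3\omega w/y$. By \eqref{eq:v2}, the first term is thus at most $3(1-\tau)\lambda(\omega w/y)v(h')$. Since $\lambda\le\omega/2$, the bracket is at most $-(1-\tau)\omega w/(2y)$. Its prefactor is at least $6\lambda$. So the second term is at most $-3(1-\tau)\lambda(\omega w/y)v(h')$, which proves \eqref{eq:decision}.

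\textbf{A supermartingale}: Fix an adversary in the $(R\cup\{s\})$-game. We define $M_k$ at time $k$, after any decision taken at that time. If the play is at $s$, or has not yet visited $s$, let $M_k=W(\tilde h,y)$.

Otherwise the play is inside an excursion that began at a virtual history $h$. Let $q$ be the row that $\pi$ picks at $h$, let $q'$ be the row that the adversary picked, and let $s'$ be the state that followed. Put
\[
\tau=1-e^{-\kappa}\frac{q(s')}{q'(s')},\qquad M_k=(1-\tau)W(\tilde h,y)+\tau W(h,y).
\]
As $q$ and $q'$ are $\kappa$-close, $0\le\tau\le(1-\tau)\lambda$. We use the same formula at a return to $s$, just before the decision.

The function $W(\cdot,y)$ is excessive. Hence steps from states other than $s$ do not increase $M$ in conditional expectation. After a step from $s$ with action $a$, the conditional expectation of $M$ is
\[
e^{-\kappa}\sum_{s'}q(s')\,W\big((h,a,s'),y\big)+(1-e^{-\kappa})W(h,y)\le W(h,y).
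\]
By \eqref{eq:decision}, decisions do not increase $M$. Thus $\E M_k\le M_0=u(s_0)+12\lambda v(s_0)$.

Finally, $M_k\ge u(\tilde h)$. This is clear outside excursions. Inside one, \eqref{eq:v1} gives
\[
M_k\ge u(\tilde h)-\tau v(\tilde h)+6\lambda(1-\tau)v(\tilde h)\ge u(\tilde h).
\]
By \eqref{eq:real}, it follows that $M_k\ge\phi(x_k-m-2\omega)$. As $x_k\uparrow D$ and $\phi$ is left-continuous, bounded convergence completes the proof.
\end{proof}

In parts (a) and (b), we may assume that $\kappa$ equals its stated upper bound.

\textbf{Part (a)}: Here $u\ge0$, so $v=u/\omega$ satisfies \eqref{eq:v1} and \eqref{eq:v2}. Start from the $\emptyset$-game with $m=0$, and apply Lemma~\ref{lem:erase} to each state in turn, with $\omega=\eps/(2S)$. The total shift is $\eps$. The value is multiplied by at most $(1+12\lambda/\omega)^S\le\exp(24S^2\lambda/\eps)\le e^\theta$.

\textbf{Part (b)}: Let $V^*=\inf_{\pi,\,m\ge0}[m+V_\emptyset(\pi,m)]$. This is finite, and it is at most the infimum in the statement. For a strategy $\pi$ in the $R$-game and $m\ge0$, define the gap
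\[
\Delta=m+V_R(\pi,m)-V^*\ge0.
\]
We bound the growth of the gap when one state $s$ is added to $R$.

For $d\ge0$, let $\ell_d(h)$ be the infimum of $\E\phi(D-m-d)$ when play continues from $h$ and the controller picks all actions and rows. Then $\ell_d\le\ell_0\le u$. No choice of action and row decreases $\ell_d$ in expectation. So $u-\ell_d$ is nonnegative and excessive. By the definition of $V^*$,
\begin{equation}\label{eq:init}
u(s_0)-\ell_d(s_0)\le\Delta+d.
\end{equation}

Continuing from $h$, we have $D=x(h)+b(h)D'$, where $D'\in[0,1]$ is the cost of a fresh play. Suppose $h'$ extends $h$, both end at $s$, and $w=b(h)-b(h')\le d$. Then $x(h')-d\le x(h)$ and $b(h')\le b(h)$. Hence $\ell_d(h')\le\ell_0(h)\le u(h)$, that is,
\begin{equation}\label{eq:incr}
u(h')-u(h)\le u(h')-\ell_d(h').
\end{equation}
For $d=1$, this holds for all $h$ and $h'$, since $\ell_1(h')\le\phi(-m)\le u(h)$.

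Take $\omega=48S\lambda\le1$ and $k=\lfloor\log_2(1/\omega)\rfloor$, and set
\[
v=2\sum_{i=0}^k2^i\,(u-\ell_{2^{-i}}).
\]
The term $i=0$ gives \eqref{eq:v1}. The smallest $d\in\{1,\frac12,\dots,2^{-k}\}$ with $d\ge w$ satisfies $d\le2(w+\omega)$, so \eqref{eq:incr} gives \eqref{eq:v2}. By \eqref{eq:init}, $v(s_0)\le4\Delta/\omega+2(k+1)$. Lemma~\ref{lem:erase} now yields a pair $(\pi',m+2\omega)$ whose gap in the $(R\cup\{s\})$-game is at most
\[
(1+1/S)\Delta+96S\lambda+24\lambda\log_2(1/\lambda).
\]
Start from an arbitrarily small gap in the $\emptyset$-game. After $S$ steps, the gap is at most $CS\lambda(S+\log(1/\lambda))\le\eps$.

\textbf{Part (c)}: Part (b) controls a weighted sum of tail probabilities, but we need to control each one, and each may have its own worst kernel. We do this by perturbing the weights at random, a device borrowed from online learning \cite{KV}. Put
\[
\eps_1=\eps/3,\qquad J=\lceil1/\eps_1\rceil,\qquad\vartheta=\theta/10,\qquad\sigma=\vartheta^2/\log(2J),\qquad\beta=\vartheta\sigma/J.
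\]
Fix $\zeta>0$. For $0\le j<J$, let
\[
r_j=\bP_P^\pi(D>j\eps_1)+\zeta,\qquad\phi_j(x)=\mathbf 1\{x>j\eps_1\}/r_j.
\]

\emph{Weighted objectives.} For each $w\in[0,\infty)^J$ with $\sum_jw_j\le1$, apply part (b) to $\phi=\eps_1\sum_jw_j\phi_j$ with tolerance $\eps_1\beta$. The hypothesis on $\kappa$ permits this, since $\eps_1\beta\ge c\eps^2\theta^3/\log(1/\eps)$. Call the result $(\pi_w,m_w)$, and write
\[
F_j(w,Q)=\E_Q^{\pi_w}\phi_j(D-m_w),\qquad\bar F_j(w)=\sup_{Q\in\cB}F_j(w,Q).
\]
For all weights $w,w'$ and all $Q,Q'\in\cB$, part (b) gives
\begin{align}
m_w/\eps_1+\langle w,F(w,Q)\rangle&\le m_{w'}/\eps_1+\langle w,F(w',Q')\rangle+\beta,\label{eq:c1}\\
m_w/\eps_1+\langle w,F(w,Q)\rangle&\le1+\beta.\label{eq:c2}
\end{align}
The second line compares with shift $0$, policy $\pi$ and kernel $P$. It implies $m_w\le2\eps_1$.

Suppose $w'$ is obtained from $w$ by lowering coordinate $j$. Add \eqref{eq:c1} with $Q'=P$ to the same inequality with $(w,Q)$ and $(w',P)$ exchanged. Taking the supremum over $Q$ gives
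\begin{equation}\label{eq:c3}
(w_j-w_j')\,\bar F_j(w)\le(w_j-w_j')\,F_j(w',P)+2\beta.
\end{equation}

\emph{Random weights.} Fix a probability vector $\mu$. Let $k_0,\dots,k_{J-1}$ be independent, with $\bP(k_j=k)=(1-e^{-\vartheta})e^{-\vartheta k}$ for $k\ge0$. Put $w_j=\mu_je^{-\sigma k_j}$ and $Z=\max_je^{\sigma k_j}$. Since $\E e^{\vartheta k_j/2}\le2$, Jensen's inequality gives
\[
\E Z\le(2J)^{2\sigma/\vartheta}=e^{2\vartheta}.
\]
Let $w^{(j)}$ be the weight vector obtained by raising $k_j$ by one. The form of the geometric law gives $\E F_j(w^{(j)},P)\le e^\vartheta\E F_j(w,P)$. From \eqref{eq:c3} and $1-e^{-\sigma}\ge\sigma/2$,
\[
\mu_j\bar F_j(w)\le\mu_jF_j(w^{(j)},P)+4\beta Z/\sigma.
\]
From \eqref{eq:c2}, $\langle\mu,F(w,P)\rangle\le(1+\beta)Z$. Summing over $j$ and taking expectations, we get
\[
\E\langle\mu,\bar F(w)\rangle\le e^{3\vartheta}(1+\beta+4J\beta/\sigma)\le e^{8\vartheta}<e^\theta.
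\]

\emph{Separation.} We have shown that every probability vector $\mu$ admits a $w$ with $\langle\mu,\bar F(w)\rangle<e^\theta$. By the separating hyperplane theorem, the convex hull of the vectors $\bar F(w)$ meets $(-\infty,e^\theta)^J$. Since $m_w\le2\eps_1$, the corresponding finite mixture $\pi^\zeta$ of the policies $\pi_w$ satisfies
\[
\bP_Q^{\pi^\zeta}\big(D>(j+2)\eps_1\big)\le e^\theta\big(\bP_P^\pi(D>j\eps_1)+\zeta\big)\qquad\text{for all $j<J$ and }Q\in\cB.
\]

Policies form a countable product of simplices, which is compact and metrizable. For each $Q$, the law of $D$ is weakly continuous in the policy, so $\bP_Q^{\pi}(D>x)$ is lower semicontinuous. Hence a limit point $\pi'$ of $\pi^\zeta$ as $\zeta\downarrow0$ satisfies the last display with $\zeta=0$.

For $0\le x\le1-\eps_1$, the claim follows by taking $j=\lceil x/\eps_1\rceil$. For $x<0$ its right side exceeds one, and for $x>1-\eps_1$ its left side is zero. \qed

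\subsection{Proof of Theorem~\ref{thm:control}}
\label{pf:control}
By \eqref{eq:chernoff}, $P\in\cB$ with probability at least $1-\delta$. The members of $\cB$ are pairwise $2\kappa$-close. On this event, it suffices to find, for each $\pi$ and $s$, a policy $\pi'$ with
\[
\sup_{Q\in\cB}\eta(Q,\pi',s)\le\eta(P,\pi,s)+\eps/2.
\]
Let $\eps_1=\eps/8$. Write $D$ for the cost under $(P,\pi)$, and $D'$ for the cost under $(Q,\pi')$.

\textbf{Case (a)}: Take $\pi'=\pi$. Let $D_t$ be the cost when the first $t$ transitions follow $Q$ and the rest follow $P$. The history up to time $t$ has the same law for $D_t$ and $D_{t+1}$. Given this history, both costs lie in one interval of length $\gamma^t$, and the density of the second law with respect to the first is at most $e^{2\kappa}$. Rescaling Lemma~\ref{lem:shift} and averaging over histories gives $D_{t+1}\preceq D_t+(e^{2\kappa}-1)\gamma^t$. Chaining these relations and letting $t\to\infty$ gives $D'\preceq D+(e^{2\kappa}-1)H\preceq D+\eps/2$.

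\textbf{Case (b)}: Apply Theorem~\ref{thm:robust}(c) with both tolerances equal to $\eps_1$. Integrating over $x\ge z$ gives $\E(D'-\eps_1-z)^+\le e^{\eps_1}\E(D-z)^+$. Lemma~\ref{lem:shift}, applied to $(D'-\eps_1)^+$, yields $D'\preceq D+3\eps_1$.

\textbf{Case (c)}: Choose $m\le\eta(D)+\eps_1$ and $\phi\in\Phi$ with $\E\phi(D-m)\le0$. Let $\psi(x)=(\phi(x-m)-\phi(-m))^+$. This function is convex and nondecreasing, and it vanishes for $x\le0$. Hence
\[
\psi(x-\eps_1)\le\psi(e^{-\eps_1}x)\le e^{-\eps_1}\psi(x)\qquad\text{for }x\le1.
\]
Theorem~\ref{thm:robust}(a), applied to $\psi$, gives a policy $\pi'$ with
\[
\E\psi(D'-2\eps_1)\le e^{-\eps_1}\E\psi(D'-\eps_1)\le\E\psi(D)=\E\phi(D-m)-\phi(-m)\le-\phi(-m).
\]
As $\phi(x-m)\le\psi(x)+\phi(-m)$, we get $\E\phi(D'-m-2\eps_1)\le0$. Thus $\eta(D')\le\eta(D)+3\eps_1$.

\textbf{Case (d)}: Choose $m_0$ and $\phi\in\Phi$ with $m_0+\E\phi(D-m_0)\le\eta(D)+\eps_1$. Since $m+\phi(-m-m_0)\ge\eta(0)-m_0$, Theorem~\ref{thm:robust}(b) applies to $\phi(\cdot-m_0)$ with tolerance $\eps_1$. It gives $\pi'$ and $m'$ with
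\[
\eta(D')\le m_0+m'+\E\phi(D'-m_0-m')\le\eta(D)+2\eps_1.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:var}}
\label{pf:var}
By \eqref{eq:chernoff}, with probability at least $1-\delta$, Theorem~\ref{thm:robust}(a) applies to $\cB=\{P,\hat P\}$. An MCP has only one policy. Taking $\phi=\mathbf 1\{\cdot>x\}$ therefore gives, for all $x$,
\[
\bP(\hat D>x+\eps)\le e^\theta\bP(D>x),\qquad\bP(D>x+\eps)\le e^\theta\bP(\hat D>x).
\]
Use the first inequality at $x=\VaR_{1-e^{-\theta}(1-\alpha)}(D)$ and the second at $x=\VaR_\alpha(\hat D)$. This gives the two sides of \eqref{eq:varacc}. \qed

\section{Conclusions}
\label{sec:conc}
In a finite Markov model, the smallest transition probability caps the statistical price of both risk aversion and long horizons, for every law-invariant convex risk measure. For small $\eps$ we found the minimax rates of estimation and control up to logarithms, and we showed that control is the harder task.

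Several questions remain open. Uniformly in $\gamma$, the exponent of $1/\eps$ for control is $2$ for $\Rce$ and $4$ for $\Rsf$, but for the full class $\cR$ we only place it between $4$ and $10$. The powers of $S$ in our horizon-free upper and lower bounds do not match. Our $\eps^{-4}$ lower bound uses $H\asymp1/\eps$, and we do not know the exact rate for a given, much longer horizon. Finally, we have bounded sample sizes only, and have not studied the running time of the pessimistic rule.

\end{document}
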